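# A One-Sided Wilks Theorem for Hidden Symmetries, with an Application to the Singular Points of Joint Independent Subspace Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper makes three contributions. First, it extends Wilks' theorem, as an inequality, to hypotheses stating that a parameter has a given compact symmetry in an unknown orientation. Consider a regular exponential family on whose parameter space a Lie group acts properly by affine Fisher isometries. The usual $\chi^2$ likelihood ratio test of such a hypothesis against the full family is then asymptotically conservative, uniformly on compact sets and without any identifiability assumption. For zero-mean Gaussian data, the excess level is at most $C(D^2/T)^{1/4}$ over the whole hypothesis, where $D$ is the number of covariance parameters, $T$ is the smallest sample size and $C$ is absolute. Second, the paper uses this result to test the number and dimensions of the subspaces in joint independent subspace analysis (JISA) with invertible mixing matrices. Third, for Gaussian JISA it determines, at every point of the model, the limit law of the likelihood ratio and the exponent of the marginal likelihood under a positive continuous prior. The bound rests on the fact that these models are minimal varieties in the Fisher metric.

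**Keywords** Wilks' theorem, singular Fisher information, Schur's lemma, minimal varieties, joint block diagonalization, independent vector analysis, common principal components, model selection

## 1 Introduction

Wilks' theorem states that twice the log-likelihood ratio of a smooth submodel is asymptotically $\chi^2$, with degrees of freedom equal to the codimension. At singular points this can fail in either direction. At the cusp of a plane curve, for example, the limit is $\frac12\chi^2_1+\frac12\chi^2_2$, so the nominal test rejects too often [1].

Such points are intrinsic to joint independent subspace analysis (JISA) [2]. Lahat and Jutten [3] located the singularities of its Fisher information matrix (FIM) by means of a multiset Schur lemma: they occur when two sources contain equivalent components. This analysis was developed in [4, 5], and [6] treats independent vector analysis (IVA). In these works the dimensions of the subspaces are given. In practice they must be inferred from data, and one cannot know beforehand how near the truth is to a singular point. The perturbation bounds for joint block diagonalization in [7, 8] do not settle this, since they require positive moduli of uniqueness and irreducibility.

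We prove that the singularities of JISA cannot make the classical goodness-of-fit test asymptotically liberal. The bound is uniform, so it also covers nearly equivalent sources, nearly reducible sources and weak links between data sets. The only property of JISA that we use is that the covariance is invariant under changing the signs of the sources, in an unknown basis. The same theorem therefore covers Flury's test of common principal components [9] when eigenvalues coincide, and the joint diagonalization model of Pham and Cardoso [10].

The closest earlier bounds concern rank hypotheses, where they follow from eigenvalue inequalities [11, 12]. Andrews and Mikusheva [13] treat general hypotheses by enlarging the critical value according to the maximal curvature, which is unbounded for our models. Klartag [14] proved a Gaussian tube inequality of the same kind for zero sets of holomorphic maps. Marginal likelihoods of singular models are the subject of [15, 16], and were recently analysed for probabilistic principal component analysis in [17].

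Several geometric ingredients are borrowed. That symmetry forces mean curvature to vanish is classical [18]. The comparison inequality for the distance to a smooth submanifold goes back to [19], and was applied to Brownian motion in [20]. Our contribution is to carry this comparison through the singular points of the model, and to derive from it Theorems 3.1, 3.2 and 4.1. To our knowledge these theorems are new.

All data are real. The norm $\|\cdot\|$ is the Frobenius norm, $\Rightarrow$ denotes convergence in law, and $\chi^2_0=0$. The letter $C$ denotes absolute constants.

Section 2 contains the definitions. Section 3 states the general results, Section 4 applies them to JISA, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 Basic Definitions

### 2.1 Hidden Symmetries

**Definition 2.1 (Admissible triple).** A triple $(M,G,H)$ is admissible if

1. $M$ is an open convex subset of $\mathbb R^D$ with a real-analytic Riemannian metric;
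2. $G$ is a Lie group acting properly on $M$ by affine maps that are isometries;
3. $H$ is a compact subgroup of $G$.

We write $\rho$ for the Riemannian distance, $\mathfrak g$ for the Lie algebra of $G$, and $G_y$ for the stabilizer of $y$. The fixed set $M^H$ is nonempty and convex. Its tangent space $F$ consists of all vectors fixed by $H$.

**Definition 2.2 (Hidden symmetry model).** The model of an admissible triple is $V=G\cdot M^H$. The map $\Phi:G\times M^H\to M$, $\Phi(g,y)=gy$, has rank $r(y)=\dim(F+\mathfrak gy)$ at $(g,y)$. Put
$$d=\max_{y\in M^H} r(y),\qquad \nu=D-d .$$
A point of $V$ is *regular* if it equals $gy$ for some $y\in M^H$ with $r(y)=d$. Otherwise it is *singular*.

Thus $\nu$ is the codimension of $V$. The set where $r(y)<d$ is a proper algebraic subset of $M^H$.

The model is closed in $M$. Indeed, by the slice theorem [21], the stabilizers of points near $y$ are conjugate to subgroups of $G_y$. A limit of points of $V$ is therefore fixed by a conjugate of $H$.

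### 2.2 Covariance Models

Consider $Q$ independent samples from $N(0,\Sigma_q)$ in $\mathbb R^n$, with sizes $T_q\ge n$ and sample covariances $S_q$. Let $M$ be the product of $Q$ positive definite cones, so that $D=Qn(n+1)/2$. Its Fisher metric is
$$|\xi|^2=\sum_q\frac{T_q}{2}\operatorname{tr}\big[(\Sigma_q^{-1}\xi_q)^2\big]. \tag{1}$$
Any closed subgroup $G\subset GL(n)$, acting by $\Sigma_q\mapsto g\Sigma_qg^\top$, and any compact subgroup $H\subset G$ give an admissible triple. The likelihood ratio statistic is
$$\Lambda=\min_{\Sigma\in V}\sum_qT_q\big[\operatorname{tr}(\Sigma_q^{-1}S_q)-\log\det(\Sigma_q^{-1}S_q)-n\big]. \tag{2}$$

### 2.3 JISA, Equivalence, Irreducibility

In JISA, $Q=1$ and the $n$ coordinates form $K$ data sets. There are $N$ sources. Source $i$ has $m_i^{[k]}\ge0$ coordinates in data set $k$. We write $m_i=(m_i^{[k]})_k$ and $|m_i|=\sum_km_i^{[k]}>0$, and call $m=(m_1,\dots,m_N)$ the *dimension array*.

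A matrix is *local* if it is block diagonal with respect to the data sets. It is *source-diagonal* if it is block diagonal with respect to the sources. A positive definite matrix is *normalized* if its diagonal data set blocks are identities. The model $V_m$ consists of the matrices
$$\Sigma(\theta)=APA^\top,\qquad\theta=(A,P), \tag{3}$$
where $A$ is local and invertible, and $P=\bigoplus_iP_i$ is normalized and source-diagonal. It is the hidden symmetry model in which $G$ is the group of invertible local matrices and $H=\{\bigoplus_i\pm I_{|m_i|}\}$.

**Definition 2.3 (Equivalence and irreducibility [3, 5]).** Two normalized matrices are equivalent if a local orthogonal matrix conjugates one to the other. A normalized matrix is irreducible if it is not equivalent to a direct sum of two smaller ones. We write $\operatorname{Hom}(P,R)$ for the space of local matrices $L$ with $PL=LR$.

Every normalized matrix is equivalent to a direct sum of irreducible ones. By the multiset Schur lemma [3, 5], a nonzero intertwiner between irreducible matrices is a multiple of an equivalence. Hence the multiplicities in this sum are unique. Moreover, the self-intertwiners of an irreducible $R_\alpha$ form a real division algebra, of dimension $\beta_\alpha\in\{1,2,4\}$. If $P_i$ contains $a_{i\alpha}$ copies of $R_\alpha$, then
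$$\dim\operatorname{Hom}(P_i,P_j)=\sum_\alpha\beta_\alpha a_{i\alpha}a_{j\alpha}. \tag{4}$$

## 3 A One-Sided Analogue to Wilks' Theorem

### 3.1 The Geometry of the Model

Let $(M,G,H)$ be admissible, and put $f=\rho(\cdot,V)^2$.

**Lemma 1 (Minimality).** Through each regular point of $V$ passes a $d$-dimensional submanifold contained in $V$ whose mean curvature vanishes at that point.

**Lemma 2 (Nearest points).** Fix $y\in V$. The vectors $v\in T_yM$ with $\rho(\exp_yv,V)=|v|$ lie in a subspace of dimension at most $\nu$. The set of all such points $\exp_yv$, as $y$ ranges over the singular points, has measure zero.

Lemma 2 excludes the behaviour of a cusp, which is the nearest point for a set of positive measure.

**Lemma 3 (Comparison).** Let $B_t$ be Brownian motion on $M$, with generator $\Delta/2$. For $\kappa\geq0$ put $\sigma_t^2=\int_0^te^{\kappa s}ds$.

1. Suppose that $M$ is complete, with nonpositive sectional curvature and Ricci curvature at least $-\kappa$. Then for every starting point in $V$ and all $t,x>0$,
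$$\mathbb P\big(f(B_t)>x\big)\le\mathbb P\big(\sigma_t^2\chi^2_\nu>x\big). \tag{5}$$
2. In general, each point of $V$ has a neighbourhood $\Omega$ and a constant $\kappa$ with the following property. For starting points in $V\cap\Omega$, (5) holds after adding to its right side the probability of leaving $\Omega$ by time $t$.

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

**Remark 1.** For Euclidean $M=\mathbb R^D$, take $\kappa=0$. Then the squared distance to $V$ from a point of $V$ plus standard Gaussian noise is stochastically at most $\chi^2_\nu$, with no error term.

### 3.2 The Likelihood Ratio Test

**Theorem 3.1 (Exponential families).** Let $M$ be the natural parameter space of a regular minimal exponential family, with its Fisher metric, and let $(M,G,H)$ be admissible. Let $\Lambda$ be twice the log-likelihood ratio for testing $V$ against $M$ from $T$ independent observations. For every compact $V'\subset V$ and every $x>0$,
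$$\limsup_{T\to\infty}\ \sup_{\eta\in V'}\mathbb P_\eta(\Lambda>x)\le\mathbb P(\chi^2_\nu>x).$$

For covariance models, compactness is unnecessary and the error has an explicit order.

**Theorem 3.2 (Gaussian covariances).** In the setting of Section 2.2, let $T=\min_qT_q$. For every $\Sigma\in V$ and every $x>0$,
$$\mathbb P_\Sigma(\Lambda>x)\le\mathbb P(\chi^2_\nu>x)+C\,(D^2/T)^{1/4}. \tag{6}$$
The constant $C$ does not depend on $n$, $Q$, $G$, $H$ or $\Sigma$.

Both theorems are proved in Appendix C. Wherever $V$ is a smooth manifold of dimension $d$, Wilks' theorem gives $\Lambda\Rightarrow\chi^2_\nu$, so the limiting bound is attained there.

**Corollary 3.3 (Common principal components).** For the hypothesis that $\Sigma_1,\dots,\Sigma_Q$ have a common orthonormal eigenbasis, (6) holds with $\nu=(Q-1)n(n-1)/2$, whatever the eigenvalues.

*Proof.* Take $G=O(n)$ and let $H$ be the diagonal sign matrices. Then $d=Qn+n(n-1)/2$. ∎

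Taking $G=GL(n)$, with signs that are constant on prescribed blocks, gives non-orthogonal joint block diagonalization.

## 4 Inference at the Singular Points of JISA

### 4.1 Analysing the FIM

The FIM is the pullback of (1) by (3), so its rank is that of the differential $d\Sigma_\theta$. Put
$$d_m=\sum_i\tfrac12|m_i|(|m_i|+1)+2\sum_{i<j}\langle m_i,m_j\rangle .$$
The first lemma is the computation of [3], recorded as a rank formula.

**Lemma 4 (Rank).** $\operatorname{rank}d\Sigma_\theta=d_m-\sum_{i<j}\dim\operatorname{Hom}(P_i,P_j)$.

*Proof.* We may take $A=I$. The image consists of all source-diagonal symmetric matrices, plus the matrices $\xi P+P\xi^\top$ with $\xi$ local. For $i<j$, the $(i,j)$ block of the latter is $\xi_{ij}P_j+P_i\xi_{ji}^\top$, which has $2\langle m_i,m_j\rangle$ unknowns. If it vanishes, its diagonal data set blocks give $\xi_{ji}^\top=-\xi_{ij}$. The kernel of this block map is therefore $\operatorname{Hom}(P_i,P_j)$. ∎

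The second lemma says that every null direction of the FIM is tangent to an exact ambiguity.

**Lemma 5 (Ambiguities).** For $\Sigma\in V_m$, the set $\mathcal F=\{\theta:\Sigma(\theta)=\Sigma\}$ is a finite disjoint union of compact submanifolds, and $T_\theta\mathcal F=\ker d\Sigma_\theta$. Consequently, near $\mathcal F$,
$$\|\Sigma(\theta)-\Sigma\|\asymp\operatorname{dist}(\theta,\mathcal F), \tag{7}$$
with constants depending on $\Sigma$.

*Proof.* The diagonal data set blocks of $\Sigma(\theta)$ form $AA^\top$. Hence (3) is a proper map and $\mathcal F$ is compact.

Let $(A\xi,\dot P)\in\ker d\Sigma_\theta$, so that $\xi P+P\xi^\top+\dot P=0$. The diagonal data set blocks show that $\xi$ is skew-symmetric. Write $\xi=\xi'+\xi''$, where $\xi''$ is its source-diagonal part. Then $\xi'$ commutes with $P$, and $\dot P=P\xi''-\xi''P$. As the kernel vector varies near zero, the points
$$\big(Ae^{\xi'}e^{\xi''},\ e^{-\xi''}Pe^{\xi''}\big)$$
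form a submanifold of $\mathcal F$ with tangent space $\ker d\Sigma_\theta$.

By the implicit function theorem, $\mathcal F$ is locally contained in a submanifold of the same dimension. The two therefore coincide near $\theta$. Finally, $d\Sigma$ is injective on the normal spaces of $\mathcal F$, and compactness gives (7). ∎

### 4.2 Main Result: Testing and Comparing JISA Models

Whiten $\Sigma$ within each data set. Suppose that the result contains $\mu_\alpha$ copies of the irreducible matrix $R_\alpha$, whose dimensions in the $K$ data sets form the vector $e_\alpha$. An *allocation* is an array of nonnegative integers $a_{i\alpha}$ with
$$\sum_ia_{i\alpha}=\mu_\alpha,\qquad\sum_\alpha a_{i\alpha}e_\alpha=m_i .$$
Define also $p_i^{[k]}=\max(0,\,2m_i^{[k]}-|m_i|)$.

**Theorem 4.1 (JISA without identifiability).** Consider $T\ge n$ independent observations from $N(0,\Sigma)$, where $\Sigma$ is any point of $V_m$.

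1. The codimension of $V_m$ is
$$\nu=\sum_{i<j}\Big(|m_i||m_j|-2\langle m_i,m_j\rangle+\langle p_i,p_j\rangle\Big), \tag{8}$$
and for every $x>0$,
$$\mathbb P_\Sigma(\Lambda>x)\le\mathbb P(\chi^2_\nu>x)+Cn\,T^{-1/4}.$$
On a dense subset of $V_m$, $\Lambda\Rightarrow\chi^2_\nu$.

2. Fix $\Sigma$. Let $Z$ be a standard Gaussian vector for the one-sample Fisher metric at $\Sigma$. With distances in that metric,
$$\Lambda\Rightarrow\min_{\theta\in\mathcal F}\operatorname{dist}(Z,\operatorname{Im}d\Sigma_\theta)^2 .$$

3. Fix $\Sigma$ and a proper prior with positive continuous density $\pi(\theta)$. If $L_T$ is the likelihood, then
$$\log\int L_T(\theta)\pi(\theta)\,d\theta=\max_\theta\log L_T(\theta)-\lambda\log T+O_p(1),$$
where, with the maximum taken over all allocations,
$$\lambda=\frac12\Big(d_m-\max_a\sum_{i<j}\sum_\alpha\beta_\alpha a_{i\alpha}a_{j\alpha}\Big). \tag{9}$$

The proof is in Appendix D. If $K\ge2$ and source $i$ has the same dimension $c_i$ in every data set, (8) becomes $\nu=K(K-2)\sum_{i<j}c_ic_j$.

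**Example 1 (Two equivalent sources).** Consider IVA with $K\ge3$ and $\Sigma=R\otimes I_2$, where $R$ is an irreducible $K\times K$ correlation matrix. The decompositions of $\Sigma$ correspond to the orthonormal bases of $\mathbb R^2$.

The tangent space to the $G$-orbit is spanned by $(uR+Ru)\otimes b$ for symmetric $b$, and by $(uR-Ru)\otimes b$ for skew-symmetric $b$, with $u$ diagonal. The first factors range over spaces of dimensions $K$ and $K-1$. The normal space to the orbit is therefore
$$\big(\mathbb R^{K(K-1)/2}\otimes\operatorname{Sym}_2\big)\oplus\mathbb R^{(K-1)(K-2)/2}.$$
Within it, $\operatorname{Im}d\Sigma_\theta$ is the part of the first summand that is diagonal in the chosen basis. Minimizing over the basis gives
$$\Lambda\Rightarrow\chi^2_{(K-1)(K-2)/2}+\lambda_{\min}(W),$$
where $W$ is an independent standard $2\times2$ Wishart matrix with $K(K-1)/2$ degrees of freedom. For $K=3$ this is the law of $X_1+X_2/2$, with independent $X_j\sim\chi^2_j$. The nominal law is $\chi^2_3$.

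The bound extends to a class of non-Gaussian sources. This class includes Gaussian scale mixtures with enough moments, such as the multivariate Laplace laws used in IVA.

**Proposition 4.2 (Super-Gaussian sources).** Fix $m$ and $b<\infty$. Let $\mathcal P$ be the class of invertible local mixtures of independent zero-mean sources with nonsingular covariances, whose whitened versions $y_i$ satisfy
$$\mathbb E\|y_i\|^6\le b,\qquad\operatorname{Var}(y_i^\top Uy_i)\ge2\operatorname{tr}U^2\quad\text{for all symmetric }U .$$
Then the statistic (2), computed from $T$ independent observations, satisfies
$$\limsup_{T\to\infty}\ \sup_{\mathcal P}\mathbb P(\Lambda>x)\le\mathbb P(\chi^2_\nu>x)\qquad(x>0).$$

This is also proved in Appendix D. We now return to Gaussian data. Say that a model is *accepted* if its statistic is at most the $(1-\gamma)$-quantile of the $\chi^2$ law with its own codimension.

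**Corollary 4.3 (Number of sources and confidence regions).** Let $\Sigma$ be any positive definite matrix. Let $m^*$ be the dimension array of its $N^*$ irreducible components.

1. With probability at least $1-\gamma-CnT^{-1/4}$, the array $m^*$ is accepted. On that event, the largest number of sources in an accepted array is at least $N^*$.
2. For fixed $\Sigma$, with probability at least $1-\gamma-o(1)$, the accepted array with the most sources is $m^*$, up to order.
3. Suppose that $\Sigma=\Sigma(\theta)\in V_m$. For subspaces $\mathcal U=(\mathcal U^{[k]})_k$, let $V_{\mathcal U}\subset V_m$ be the model in which these are the mixing subspaces of source 1. The set of accepted $\mathcal U$ contains the subspaces given by $\theta$ with probability at least $1-\gamma-CnT^{-1/4}$.

*Proof.* Part 1 follows from Theorem 4.1.

There are finitely many arrays. Since the models are closed, those not containing $\Sigma$ are rejected with probability tending to one. Every other array arises by merging sources of $m^*$. This proves part 2.

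For part 3, a local change of coordinates makes $\mathcal U$ the coordinate subspaces of source 1. Then $V_{\mathcal U}=G_1\cdot M^H$, where $G_1\supset H$ is the closed subgroup of $G$ preserving these subspaces. Apply Theorem 3.2. ∎

## 5 Discussion

The multiset Schur lemma tells where the FIM of JISA is singular. The results above tell what this does to likelihood inference. Table 1 summarizes them for Gaussian data.

| | Generic point | Arbitrary point |
|---|---|---|
| Limit of $\Lambda$ | $\chi^2_\nu$ | minimum of quadratic forms over all decompositions |
| Asymptotic level of the $\chi^2_\nu$ test | $\gamma$ | at most $\gamma$, uniformly |
| Coefficient of $\log T$ in the marginal likelihood | $-\frac12\dim V_m$ | $-\lambda$, given by (9) |

*Table 1: Likelihood asymptotics in JISA.*

The unrestricted alternative is essential. In Example 1 with $K=3$, consider testing the true demixing *within* the JISA model. The statistic is the difference of two statistics of the form (2), whose limits have means $9$ and $2$. Its limit thus has mean $7$, while the nominal law is $\chi^2_6$. Nested comparisons can therefore be liberal. This is why Corollary 4.3 tests each model against the full family.

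There are further restrictions. The statistic uses the global maximum of the likelihood. Hypotheses with ordering constraints on eigenvalues are not covered. We do not claim that the rate in (6) is optimal, and we do not know whether the variance condition in Proposition 4.2 can be removed.

## A Proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* Since $G$ acts by isometries, we may take the point to be $y\in M^H$ with $r(y)=d$. The map $\Phi$ has constant rank near $(1,y)$. It therefore maps a small neighbourhood onto a $d$-dimensional submanifold $V_0\subset V$, with $F\subset T_yV_0$.

For $h\in H$ we have $h\Phi(g,y')=\Phi(hgh^{-1},y')$. Thus $h$ is an isometry that fixes $y$ and preserves the germ of $V_0$. It follows that $h$ fixes the mean curvature vector at $y$. This vector then belongs to $F$, so it is both tangent and normal to $V_0$. Hence it is zero. ∎

*Proof of Lemma 2.* For the first assertion we may take $y\in M^H$. Put
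$$O=\mathfrak gy,\qquad W=O^\perp,\qquad L=O+\operatorname{span}(G_yF).$$
These subspaces of $T_yM$ are invariant under $G_y$. The model contains the orbit of $y$ and all the manifolds $kM^H$ with $k\in G_y$. By the first variation formula, every $v$ in the statement is orthogonal to $L$. It suffices to prove that $\dim L\ge d$.

Averaging over $H$ gives $F=\mathfrak g^Hy\oplus W^H$, where superscripts denote fixed subspaces. Hence the map
$$\mathfrak g^H\times W^H\to M^H,\qquad(a,w)\mapsto e^a(y+w),$$
defined near the origin, is a submersion there.

Fix a complement $\mathfrak m$ in $\mathfrak g$ to the Lie algebra of $G_y$. Every element of $G$ near the identity equals $e^bk$, with $b\in\mathfrak m$ and $k\in G_y$. Consequently, for $(g,y')$ near $(1,y)$,
$$\Phi(g,y')=e^b(y+kw),\qquad b\in\mathfrak m,\quad kw\in L\cap W .$$
These points lie in a smooth image of a space of dimension $\dim O+\dim(L\cap W)=\dim L$. They also include a $d$-dimensional submanifold, because the $y'$ with $r(y')=d$ are dense in $M^H$. Thus $\dim L\ge d$.

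For the second assertion, the singular points lie in the image under $\Phi$ of an analytic set on which $\Phi$ has rank below $d$. By analytic stratification [22], such an image is covered by countably many submanifolds $Y$ of dimension below $d$, each contained in $V$.

Fix one such $Y$. The relevant pairs $(y,v)$ form a measurable subset of its normal bundle. Each fibre has dimension greater than $\nu$, and meets this subset within a subspace of dimension at most $\nu$. By Fubini's theorem the subset is null. The bundle has dimension $D$ and the exponential map is smooth, so the image is null in $M$. ∎

## B Proof of Lemma 3

In part 1, put $\Omega=M$. This is a Hadamard manifold, so $\rho^2$ is smooth. In part 2, let $\Omega$ be a ball about the given point, so small that the concentric ball of three times its radius is relatively compact and strongly convex. Let $\kappa$ be $D$ times a bound for the absolute sectional curvature on the larger ball.

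In both cases, every $z\in\Omega$ is joined by a minimizing geodesic to a nearest point of $V$. If $\nu=0$, Lemma 2 gives $f=0$ on $\Omega$ and there is nothing to prove. Assume $\nu\ge1$.

**Step 1: a differential inequality.** Locally, $f$ is an infimum of smooth functions with uniformly bounded Hessians, so it is semiconcave. By Alexandrov's theorem, a semiconcave function has a second-order expansion almost everywhere, and the singular part of its distributional Hessian is nonpositive [23]. Also $|\nabla f|^2=4f$ almost everywhere. We claim that
$$\tfrac12\Delta f\le\nu+\kappa f\quad\text{almost everywhere in }\Omega. \tag{10}$$

By Lemma 2, it suffices to consider a point $z$ at which $f$ has a second-order expansion and which has a regular nearest point $y$. Let $V_0$ be the submanifold of Lemma 1, with second fundamental form $\mathrm{II}$. Let $c:[0,1]\to M$ be the geodesic from $y$ to $z$, so that $|c'|^2=f(z)$. Choose a parallel orthonormal frame $e_1,\dots,e_D$ along $c$ whose first $d$ vectors span $T_yV_0$. Write $k_a=\langle \mathrm{Rm}(e_a,c')c',e_a\rangle$, where $\mathrm{Rm}$ is the curvature tensor.

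For each $a$, vary $c$ so that its endpoint follows the geodesic from $z$ in the direction $e_a$.

- For $a\le d$, use the variation field $e_a(s)$, and let the initial point follow a geodesic of $V_0$.
- For $a>d$, use the variation field $s\,e_a(s)$, and keep the initial point fixed.

Each varied path starts in $V$. Its energy is therefore at least the value of $f$ at its endpoint, with equality for $c$. The second variation formula gives
$$\tfrac12\operatorname{Hess}f(e_a,e_a)\le
\begin{cases}
-\langle\mathrm{II}(e_a,e_a),c'(0)\rangle-\int_0^1k_a\,ds,&a\le d,\\[2pt]
1-\int_0^1s^2k_a\,ds,&a>d.
\end{cases}$$
Sum over $a$. The terms involving $\mathrm{II}$ cancel by Lemma 1. The curvature terms total at most $\int_0^1\sum_a\max(0,-k_a)\,ds\le\kappa f(z)$. In part 1 this uses $k_a\le0$ and the Ricci bound. This proves (10).

**Step 2: comparison.** Let $\varphi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with compactly supported derivative. For a unit vector $e$ and a standard Gaussian vector $\zeta$ in $\mathbb R^\nu$, put
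$$w(a,s)=\mathbb E\,\varphi\big(|e^{\kappa s/2}\sqrt a\,e+\sigma_s\zeta|^2\big),\qquad a\ge0 .$$
This is the transition function of the squared norm of an Ornstein–Uhlenbeck process. It is smooth and nondecreasing in $a$, and it solves
$$w_s=2a\,w_{aa}+(\nu+\kappa a)\,w_a .$$

The function $u(z,s)=w(f(z),s)$ is semiconcave in $z$. By (10), almost everywhere,
$$\tfrac12\Delta u=2f\,w_{aa}+\tfrac12w_a\,\Delta f\le u_s .$$
By semiconcavity this also holds in the sense of distributions. Thus $u$ is a bounded continuous supersolution of the heat equation. It follows that $u(B_s,t-s)$, stopped on leaving $\Omega$, is a supermartingale. For a starting point in $V$ we obtain
$$\mathbb E\big[\varphi(f(B_t));\ B\text{ stays in }\Omega\text{ until time }t\big]\le w(0,t)=\mathbb E\,\varphi(\sigma_t^2\chi^2_\nu).$$
Let $\varphi$ increase to the indicator of $(x,\infty)$. This proves part 2. It also proves part 1, because Brownian motion does not explode on a complete manifold with Ricci curvature bounded below. ∎

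## C Proof of Theorem 3.1 and Theorem 3.2

*Proof of Theorem 3.1.* By compactness, it suffices to consider parameters $\eta_T\in V'$ converging to some $\eta$. The unrestricted maximum likelihood estimator $\hat\eta$ exists with probability tending to one. Start $B$ at $\eta_T$.

Both $\sqrt T(\hat\eta-\eta_T)$ and $\sqrt T(B_{1/T}-\eta_T)$ converge to the centred Gaussian law whose covariance is the inverse FIM at $\eta$. They can therefore be coupled so that $\sqrt T\rho(\hat\eta,B_{1/T})\to0$ in probability.

In an exponential family, $\Lambda=2T\inf_{\eta'\in V}\mathrm{KL}(\hat\eta\,\|\,\eta')$. Evaluating at a nearest point of $V$ gives
$$\Lambda\le(1+o_p(1))\,Tf(\hat\eta).$$
Apply part 2 of Lemma 3 at $\eta$, with $t=1/T$. The exit probability tends to zero and $T\sigma_{1/T}^2\to1$, which gives the result. ∎

*Proof of Theorem 3.2.* Put $\delta=(D^2/T)^{1/4}$. By enlarging $C$, we may assume that $\delta$ is below a small absolute constant.

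**Curvature.** The metric (1) is complete and has nonpositive curvature. At the identity of one factor, its Ricci form is
$$\operatorname{Ric}(\xi,\xi)=-\tfrac14\big(n\operatorname{tr}\xi^2-(\operatorname{tr}\xi)^2\big).$$
Hence part 1 of Lemma 3 applies with $\kappa=n/(2T)$. If $\nu=0$, then $V=M$ by Lemma 2 and $\Lambda=0$. Assume $\nu\ge1$. For $B$ started at $\Sigma$,
$$\varrho=\rho(B_1,V)/\sigma_1\quad\text{is stochastically at most }\chi_\nu. \tag{11}$$

**Coupling.** We couple $S=(S_q)_q$ with $B_1$ so that
$$\mathbb P\big(\rho(S,B_1)>\delta\big)\le C\delta. \tag{12}$$
This statement does not involve $V$. Congruences of the factors are isometries, so we may take every $\Sigma_q=I$. This is the reason the bound is uniform in $\Sigma$.

Consider one factor, with sample size $\tau=T_q$. Let $Z_t$ be standard Brownian motion in the symmetric matrices, for the inner product $\frac12\operatorname{tr}(\xi\xi')$. This factor of $B_t$ is $g_tg_t^\top$, where
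$$dg=g\Big(\frac{dZ}{2\sqrt\tau}+\frac{n+1}{8\tau}\,dt\Big),\qquad g_0=I .$$
The Itô isometry reads $\mathbb E\|\int X\,dZ\|^2=(n+1)\int\mathbb E\|X\|^2dt$. For $t\le1$ it gives successively
$$\mathbb E\|g_t\|^2\le Cn,\qquad\mathbb E\|g_t-I\|^2\le\frac{Cn^2}{\tau},\qquad\mathbb E\Big\|g_1-I-\frac{Z_1}{2\sqrt\tau}\Big\|^2\le\frac{Cn^3}{\tau^2}.$$

By Bartlett's decomposition, $S_q=\ell\ell^\top$, where $\sqrt\tau\,\ell$ is lower triangular with independent entries. These are standard normal below the diagonal and $\chi_{\tau-i+1}$ on it. Now
$$\chi_k-\sqrt k=\frac{\chi_k^2-k}{2\sqrt k}-\frac{(\chi_k-\sqrt k)^2}{2\sqrt k},\qquad\mathbb E(\chi_k-\sqrt k)^2\le2 .$$
By the $L^1$ Berry–Esseen bound, $\chi_k-\sqrt k$ can be coupled to $N(0,\frac12)$ with mean absolute error at most $C/\sqrt k$. Hence there is a lower triangular Gaussian matrix $Y$, with $Y+Y^\top$ distributed as $Z_1$, such that
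$$\mathbb E\|\ell-I\|^2\le\frac{Cn^2}{\tau},\qquad\mathbb E\Big\|\ell-I-\frac{Y}{\sqrt\tau}\Big\|\le\frac{Cn^2}{\tau}.$$
Couple so that $Y+Y^\top=Z_1$. Expanding both products gives $\mathbb E\|S_q-g_1g_1^\top\|\le Cn^2/T_q$.

Except with probability $CD/T$, all factors of $S$ and $B_1$ are within Frobenius distance $\frac12$ of $I$. Joining them by straight segments then gives
$$\rho(S,B_1)\le\sum_q\sqrt{2T_q}\,\|S_q-B_{1,q}\| .$$
The right side has mean at most $CD/\sqrt T=C\delta^2$. Markov's inequality proves (12).

**Conclusion.** Let $\Sigma'\in V$ be nearest to $S$, and put $r=\rho(S,\Sigma')$. Let $e^{l_{qj}}$ be the eigenvalues of $(\Sigma_q')^{-1}S_q$. Then $r^2=\frac12\sum_{q,j}T_ql_{qj}^2$, and so
$$\Lambda\le\sum_{q,j}T_q\big(e^{l_{qj}}-1-l_{qj}\big)\le r^2e^{r\sqrt{2/T}}. \tag{13}$$
By (11) and (12), except with probability $C\delta$, we have $\varrho^2\le D/\delta$ and $r\le\sigma_1\varrho+\delta$. On this event $r^2/\sqrt T\le C\delta$ and $(\sigma_1-1)\varrho\le C\delta$. Hence (13) gives $\sqrt\Lambda\le\varrho+C\delta$. The density of $\chi_\nu$ is at most one for every $\nu\ge1$, so (11) yields (6). ∎

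## D Proof of Theorem 4.1 and Proposition 4.2

*Proof of Theorem 4.1, part 1.* By Lemma 4, we must minimize $\sum_{i<j}\dim\operatorname{Hom}(P_i,P_j)$.

Call an irreducible component *private* if it has total dimension one. There is one such component for each data set $k$, and it has $\beta=1$. Its multiplicity in $P_i$ is the nullity of the $(|m_i|-m_i^{[k]})\times m_i^{[k]}$ matrix formed by the blocks $P_i^{[l,k]}$, $l\ne k$. This nullity is at least $p_i^{[k]}$, with equality for generic $P_i$.

Every other irreducible component has a nonzero off-diagonal block. Replacing $P_i$ by $I+t_i(P_i-I)$ multiplies the norms of these blocks by $t_i$. For generic $t_i\in(0,1)$, no two sources then share a non-private component. By (4), the minimum is $\sum_{i<j}\langle p_i,p_j\rangle$. Subtracting the maximal rank from $n(n+1)/2$ gives (8).

The probability bound is (6), since $D\le n^2$. Finally, $V_m$ is semialgebraic and its regular points are dense. It is therefore a $d$-dimensional manifold near each point of a dense subset, where Wilks' theorem applies.

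*Part 2.* We use Chernoff's theorem in the form given in [1]. For a semialgebraic Gaussian submodel, $\Lambda$ converges in law to the squared Fisher distance from $Z$ to the tangent cone at the true covariance.

This cone contains every $\operatorname{Im}d\Sigma_\theta$ with $\theta\in\mathcal F$. Conversely, suppose that $(\Sigma(\theta_j)-\Sigma)/t_j\to v$ with $t_j\downarrow0$. By properness and (7), we can write $\theta_j=\theta_j^0+t_jh_j$, with $\theta_j^0\in\mathcal F$ and $h_j$ bounded. Along a subsequence, $\theta_j^0\to\theta\in\mathcal F$ and $h_j\to h$. Then $v=d\Sigma_\theta h$. The cone is thus the union of these images.

*Part 3.* Let $\mathcal D(\theta)$ be the expression minimized in (2), evaluated at $\Sigma(\theta)$. Its minimum $\Lambda$ is $O_p(1)$, so it suffices to estimate $\int e^{-\mathcal D/2}\pi\,d\theta$.

With probability tending to one, $\mathcal D(\theta)\asymp T\|S-\Sigma(\theta)\|^2$ on a fixed small neighbourhood of $\mathcal F$. By properness, $\mathcal D$ is at least a positive multiple of $T$ outside it. The prior is proper, so the outside contribution is exponentially small.

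We have $\|S-\Sigma\|=O_p(T^{-1/2})$. By (7), the inside contribution is bounded above and below, up to factors $e^{O_p(1)}$, by integrals of the form
$$\int e^{-cT\operatorname{dist}(\theta,\mathcal F)^2}\,d\theta,\qquad c>0 .$$
In normal coordinates these have order $T^{-s/2}$, where $s$ is the smallest codimension of a component of $\mathcal F$. By Lemma 5, $s$ is the smallest rank of $d\Sigma_\theta$ on $\mathcal F$.

Each $\theta\in\mathcal F$ determines an allocation. Each allocation occurs, by regrouping the irreducible components of $\Sigma$. Lemma 4 and (4) now give (9). ∎

*Proof of Proposition 4.2.* Take any sequence of laws in $\mathcal P$, indexed by $T$. Apply the congruence that turns the observations into $y=(y_1,\dots,y_N)$. It is an isometry of (1). It takes $\Sigma$ to $I$, and takes $V_m$ to a set that contains all source-diagonal positive definite matrices.

For symmetric $U$, independence gives
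$$\operatorname{Var}(y^\top Uy)=2\operatorname{tr}U^2+\sum_i\big[\operatorname{Var}(y_i^\top U_{ii}y_i)-2\operatorname{tr}U_{ii}^2\big],$$
and each bracket is nonnegative. Pass to a subsequence along which the fourth moments converge. By Lyapunov's theorem,
$$\sqrt T(S-I)\Rightarrow Z+Z',$$
where $Z$ is standard Gaussian and $Z'$ is an independent source-diagonal Gaussian matrix.

Start the Brownian motion of the metric (1) at the random point $\exp(Z'/\sqrt T)$, which belongs to the transformed model. Conditioning on $Z'$ shows that (11) still holds. Moreover, $\sqrt T(B_1-I)\Rightarrow Z+Z'$. We can therefore couple so that $\rho(S,B_1)\to0$ in probability. The claim follows from (11) and (13). ∎
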